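# A Short Proof of the Minimum Principle for Stochastic Differential Teams with Decentralized Noiseless Feedback Information Structures via Itô's Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Charalambous's necessary conditions for team and Person-by-Person (PbP) optimality under decentralized noiseless feedback, with or without perfect recall. We assume an uncontrolled, invertible, Lipschitz diffusion coefficient $\sigma$ of linear growth, a drift $f$ with $\sigma^{-1}f$ bounded, costs of quadratic growth, and a square integrable initial state. No differentiability or convexity is needed. Itô's isometry under the reference measure gives the exact difference of two pay-offs, and the Cauchy–Schwarz inequality turns this identity into the minimum principle.

We also correct two assertions of the original paper. Square integrability of the adjoint process can fail when the initial state has no fourth moment, and we then prove it with a weight. The conditional Hamiltonian inequalities are not sufficient for PbP optimality, as we show by an example.

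## I. Introduction

In a dynamic team, $N$ control stations act on one system and share one pay-off, but each chooses its actions from its own information. We consider the model of Charalambous [1],

$$dx(t)=f(t,x(t),u_t)\,dt+\sigma(t,x(t))\,dW^u(t),\qquad x(0)=x_0,\tag{1}$$

$$J(u)=\mathbb E^u\Big\{\int_0^T\ell(t,x(t),u_t)\,dt+\varphi(x(T))\Big\},\qquad u=(u^1,\dots,u^N).\tag{2}$$

Station $i$ may have access to

1. the past of a noiseless observation $z^i(t)=h^i(t,x)$;
2. that past, together with delayed observations of other stations; or
3. only the present value of a projection $x^i(t)$ of the state.

A strategy $u^o$ is *team optimal* if it minimizes $J$. It is *PbP optimal* if no station can lower $J$ by changing its own strategy alone. Every team optimal strategy is PbP optimal.

The static theory of Radner [4] does not apply directly, because the decisions affect the observations. In [1] this dependence is removed by Girsanov's transformation, a continuous-time form of Witsenhausen's reduction [5]. The principal result there is a minimum principle: each station's optimal action minimizes a Hamiltonian conditioned on that station's information [1, Theorems 3 and 4, Corollaries 1 and 2]. This is the result we prove, for all three information structures and under weaker hypotheses. Its square integrability clause is obtained as stated whenever it is true, and in weighted form otherwise (Remark 1).

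The words "main theorem" are also used in [1] for a converse, Theorem 5. The sufficiency assertion of that theorem is false. We give a counterexample, prove its formula for the value process, and supply a valid converse.

The derivation outlined in [1] differentiates the pay-off along convex perturbations. It requires continuous dependence of the density on the strategy, a variational equation, and Riesz representation in a Hilbert space of semimartingales; see [2], [3] for related treatments. Such perturbations yield a first-order inequality, which gives a minimum when the Hamiltonian is convex. This is also the form of the recent weak-formulation principle [6, Theorem 2.6], proved in a McKean–Vlasov setting.

The closest earlier approach is the martingale method of Davis and Varaiya [7] and especially Elliott [8], for one controller with partial observations. To that work we owe the plan of representing the cost-to-go by a stochastic integral and perturbing the control on a short interval. (This attribution is from memory, not from a line-by-line comparison.) Exact pay-off difference formulas are also known: they underlie the comparison theorem for backward equations [9], and they appear in reinforcement learning [10] and diffusion control [11]. The fixed point argument in Lemma 2 is a standard proof of a linear case of [12].

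The simplification offered here is to carry out the whole plan in $L^2$ of the fixed reference measure. Itô's isometry then does three jobs: it bounds the increments of the density, constructs the adjoint process, and gives the pay-off difference. We need no variational equation, value function, Doob–Meyer decomposition, or martingale representation under a controlled measure. The adjoint process needs no product rule, localization, or higher moment estimate. Stations without recall are covered by the same argument.

Section II formulates the problem and derives the pay-off difference. Section III proves the optimality conditions and discusses the value processes. Section IV concludes, and the Appendix proves a measurability lemma.

## II. The Equivalent Team Problem under a Reference Measure

Let $\Omega=\mathbb R^n\times C([0,T],\mathbb R^n)$, with coordinates $(x_0,W)$. Under $\mathbb P$, the process $W$ is a Brownian motion independent of $x_0$. Let $\{\mathbb F_t\}$ be the augmented filtration of $(x_0,W)$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$, and $L^2_{\mathbb F}(\mathbb P)$ for the progressively measurable processes in $L^2(dt\times d\mathbb P)$.

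**Assumptions 1.** The action sets $\mathbb A^i\subseteq\mathbb R^{d_i}$ are nonempty and Borel, the maps $f,\sigma,\ell,\varphi$ are Borel, and the following hold.

**(A1)** $\mathbb E|x_0|^2<\infty$. The matrix $\sigma(t,x)$ is invertible, and it is Lipschitz and of linear growth in $x$, uniformly in $t$.

**(A2)** For some $K>0$ and all $(t,x,a)$,
$$|\sigma^{-1}(t,x)f(t,x,a)|\le K,\qquad |\ell(t,x,a)|+|\varphi(x)|\le K(1+|x|^2).$$

These follow from [1, Assumptions 3], where the action sets are also compact and convex, and $f,\ell$ are continuously differentiable in the action.

Besides Itô's isometry and strong solvability of Lipschitz equations, we use three textbook facts [13, Chapters 3 and 5].

* **Moments.** If $dX=\beta\,dt+\gamma\,dB$, with $B$ an $\{\mathbb F_t\}$-Brownian motion and $|\beta|+|\gamma|\le C(1+|X|)$, then $\mathbb E\{\sup_{t\le T}|X(t)|^4\mid\mathbb F_0\}\le C'(1+|X(0)|^4)$.
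* **Girsanov's theorem.** For bounded progressive $b$, the process $\Lambda=\exp(\int b^*dW-\frac12\int|b|^2dt)$ is a martingale and $d\Lambda=\Lambda b^*dW$. Under $\Lambda(T)\,d\mathbb P$, the process $W-\int b\,dt$ is an $\{\mathbb F_t\}$-Brownian motion.
* **Itô's representation.** For $s<t$, each $\xi\in L^2(\mathbb F_t)$ can be written uniquely as $\eta+\int_s^tQ\,dW$, with $\eta\in L^2(\mathbb F_s)$ and $Q$ a square integrable progressive row vector. (The variable $x_0$ is accommodated by density of the span of products $g(x_0)\xi'(W)$.)

### A. Strategies and Girsanov's Transformation

**Definition 1** (Admissible Strategies). The information $\{\mathcal G^i_t\}$ of station $i$ is of one of two types. Each comes with a $\sigma$-algebra $\mathcal P^i$ on $[0,T]\times\Omega$.

* *With perfect recall:* $\{\mathcal G^i_t\}$ is any subfiltration of $\{\mathbb F_t\}$, and $\mathcal P^i$ is its progressive $\sigma$-algebra.
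* *Without perfect recall:* $\mathcal G^i_t$ is generated by $y^i(t)$, for a progressive process $y^i$ with values in a Euclidean space, and $\mathcal P^i$ is generated by $(t,\omega)\mapsto(t,y^i(t,\omega))$.

The set $\mathbb U^i$ consists of the $\mathcal P^i$-measurable maps into $\mathbb A^i$, and $\mathbb U=\times_{i=1}^N\mathbb U^i$.

The first type contains structures 1 and 2 of the Introduction. The second, with $y^i=x^i$, gives the Borel feedback laws $\mu^i(t,x^i(t))$ of structure 3. In both cases, following one admissible strategy on a set $C\in\mathcal P^i$ and another off $C$ is admissible. In particular, this holds for $C=(s,t]\times\Omega$.

**Lemma 1** (Countable Family of Tests). *There is a countable algebra $\mathcal C^i\subseteq\mathcal P^i$ such that, for all but countably many $t$, the sections $C_t=\{\omega:(t,\omega)\in C\}$, $C\in\mathcal C^i$, generate $\mathcal G^i_t$ up to null sets.*

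The proof is in the Appendix.

Let $x$ solve $dx=\sigma(t,x)\,dW$, $x(0)=x_0$. For $u\in\mathbb U$ put
$$b^u(t)=\sigma^{-1}(t,x(t))f(t,x(t),u_t),\qquad \ell^u(t)=\ell(t,x(t),u_t),$$
and let $\Lambda^u$ be the exponential martingale
$$\Lambda^u(t)=1+\int_0^t\Lambda^u\,(b^u)^*\,dW.\tag{3}$$
Under $d\mathbb P^u=\Lambda^u(T)\,d\mathbb P$, the process $W^u=W-\int b^u\,dt$ is a Brownian motion and $x$ satisfies (1). The pay-off (2) becomes
$$J(u)=\mathbb E\Big\{\int_0^T\Lambda^u\ell^u\,dt+\Lambda^u(T)\varphi(x(T))\Big\}.\tag{4}$$

Set $\rho=1$ if $\mathbb E|x_0|^4<\infty$, and $\rho=1+|x_0|$ otherwise. This weight is $\mathbb F_0$-measurable, so it passes through stochastic integrals. Put $Y=1+\sup_t|x(t)|^2$. Since $|f|\le K|\sigma|$, and since $\mathbb P^u=\mathbb P$ on $\mathbb F_0$, the moment bound gives
$$\rho,\ Y/\rho\ \in\ L^2(\mathbb P)\cap L^2(\mathbb P^u).\tag{5}$$

The process $(\Lambda^u)^2\exp(-\int|b^u|^2dt)$ is the exponential martingale of $2b^u$. Hence $\|\rho\Lambda^u(t)\|\le e^{K^2T/2}\|\rho\|$. With $c=Ke^{K^2T/2}\|\rho\|$, the isometry applied to (3) yields
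$$\big\|\rho\,(\Lambda^u(t)-\Lambda^u(s))\big\|\le c\sqrt{t-s},\qquad s\le t,\quad u\in\mathbb U.\tag{6}$$

### B. Adjoint Process and Representation of the Pay-off

Define the Hamiltonians
$$\mathbb H(t,x,Q,a)=\ell(t,x,a)+Q\,\sigma^{-1}(t,x)f(t,x,a),\qquad \mathcal H(t,x,\Lambda,Q,a)=\Lambda\,\mathbb H(t,x,Q,a).$$
The adjoint equation of $u\in\mathbb U$ is
$$d\Psi=-(\ell^u+Qb^u)\,dt+Q\,dW,\qquad \Psi(T)=\varphi(x(T)).\tag{7}$$

**Lemma 2** (Existence and Uniqueness). *Under Assumptions 1, equation (7) has a unique solution with $(\Psi,Q)/\rho\in L^2_{\mathbb F}(\mathbb P)$. Moreover, $\Psi(t)/\rho\in L^2(\mathbb P)$ for every $t$.*

*Proof.* Divide (7) by $\rho$. By (5), we may then suppose that the costs are square integrable and look for an unweighted solution.

Take an interval $[s,t]$ with $K^2(t-s)<1$ and a terminal value $\xi\in L^2(\mathbb F_t)$. For $q\in L^2_{\mathbb F}(\mathbb P)$, Itô's representation defines $(\eta,Q)$ by
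$$\xi+\int_s^t(\ell^u+qb^u)\,dr=\eta+\int_s^tQ\,dW.$$
Stochastic integrals over $[s,t]$ are orthogonal to $L^2(\mathbb F_s)$. So for two inputs $q,q'$,
$$\mathbb E\int_s^t|Q-Q'|^2dr\le\Big\|\int_s^t(q-q')b^u\,dr\Big\|^2\le K^2(t-s)\,\mathbb E\int_s^t|q-q'|^2dr.$$
Thus $q\mapsto Q$ has exactly one fixed point. Fixed points correspond exactly to solutions on $[s,t]$ with $\Psi(t)=\xi$, through
$$\Psi(\cdot)=\eta-\int_s^{\cdot}(\ell^u+Qb^u)\,dr+\int_s^{\cdot}Q\,dW,$$
and this process is bounded in $L^2(\mathbb P)$. Working backwards from $T$, finitely many such intervals cover $[0,T]$. ∎

Given $u$ and its adjoint pair, define for $v\in\mathbb U$
$$\Delta^v(t)=\mathbb H(t,x(t),Q(t),v_t)-\mathbb H(t,x(t),Q(t),u_t).$$
Since $|\Delta^v|\le2K(Y+|Q|)$, we have $\Delta^v/\rho\in L^2_{\mathbb F}(\mathbb P)$.

**Lemma 3** (Pay-off Difference). *Under Assumptions 1, for all $u,v\in\mathbb U$,*
$$J(v)-J(u)=\int_0^T\mathbb E\{\Lambda^v(t)\Delta^v(t)\}\,dt.\tag{8}$$

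*Proof.* Let $q/\rho\in L^2_{\mathbb F}(\mathbb P)$. By (3) and the isometry, the inner product of $\rho\Lambda^v(T)$ with $\int_0^T(q/\rho)\,dW$ is
$$\mathbb E\Big\{\Lambda^v(T)\int_0^Tq\,dW\Big\}=\mathbb E\int_0^T\Lambda^v\,q\,b^v\,dt.\tag{9}$$
By (7),
$$\varphi(x(T))=\Psi(0)-\int_0^T(\ell^u+Qb^u)\,dt+\int_0^TQ\,dW.$$
Each term divided by $\rho$ is square integrable, so we may multiply by $\Lambda^v(T)$ and take expectations. Use the martingale property of $\Lambda^v$ in the first two terms on the right, and (9) in the third:
$$\mathbb E\{\Lambda^v(T)\varphi(x(T))\}=\mathbb E\Psi(0)+\mathbb E\int_0^T\Lambda^v\,(Qb^v-\ell^u-Qb^u)\,dt.$$
Adding $\mathbb E\int_0^T\Lambda^v\ell^v\,dt$ gives $J(v)=\mathbb E\Psi(0)+\mathbb E\int_0^T\Lambda^v\Delta^v\,dt$. The case $v=u$ shows that $\mathbb E\Psi(0)=J(u)$. ∎

## III. Optimality Conditions for the Dynamic Team

The superscript $o$ marks objects associated with $u^o$. We write $(u^{-i,o},v^i)$ for $u^o$ with its $i$th component replaced by $v^i$.

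### A. Necessary Conditions for Team and PbP Optimality

**Minimum principle under the reference measure.**

**Theorem 1.** *Suppose Assumptions 1 hold, each station has either type of information in Definition 1, and $u^o\in\mathbb U$ is team optimal or PbP optimal. Then the following hold.*

**(1)** *Equation (7) for $u^o$ has a unique solution with $(\Psi^o,Q^o)/\rho\in L^2_{\mathbb F}(\mathbb P)$. In particular, this pair is the intensity of the semimartingale $m^o=\int\Psi^o\,dt+\int Q^o\,dW$, and $m^o/\rho$ is square integrable.*

**(2)** *For every $i$ and every $v^i\in\mathbb U^i$,*
$$\mathbb E\int_0^T\mathcal H(t,x,\Lambda^o,Q^o,u_t^{-i,o},v_t^i)\,dt\ \ge\ \mathbb E\int_0^T\mathcal H(t,x,\Lambda^o,Q^o,u_t^o)\,dt.\tag{10}$$
*Hence the sum of these inequalities over $i$ holds for every $v\in\mathbb U$.*

**(3)** *For every $i$ and every $a\in\mathbb A^i$, for almost every $t$, almost surely,*
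$$\mathbb E\{\mathcal H(t,x,\Lambda^o,Q^o,u_t^{-i,o},a)\mid\mathcal G^i_t\}\ \ge\ \mathbb E\{\mathcal H(t,x,\Lambda^o,Q^o,u_t^o)\mid\mathcal G^i_t\}.\tag{11}$$
*If $f$ and $\ell$ are continuous in the action, there are versions of the conditional expectations for which the exceptional sets do not depend on $a$.*

*Proof.* Part (1) is Lemma 2. Below, $\Delta$ is formed with $u=u^o$.

(2) Put $v=(u^{-i,o},v^i)$. For $s<t$, let $w$ equal $v$ on $(s,t]$ and $u^o$ at other times. Then $w$ is an admissible deviation of station $i$ alone, and $\Delta^w=\mathbf 1_{(s,t]}\Delta^v$. Since $\Lambda^w(s)=\Lambda^o(s)$, estimate (6) gives
$$\|\rho\,(\Lambda^w(r)-\Lambda^o(r))\|\le2c\sqrt{t-s},\qquad r\in(s,t].$$
By optimality, (8), and the Cauchy–Schwarz inequality,
$$0\le J(w)-J(u^o)\le\int_s^t\mathbb E\{\Lambda^o(r)\Delta^v(r)\}\,dr+2c\sqrt{t-s}\int_s^t\|\Delta^v(r)/\rho\|\,dr.$$
Both integrands are integrable functions of $r$ that do not depend on $s$ or $t$. Divide by $t-s$ and let $t\downarrow s$. Lebesgue's differentiation theorem gives
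$$\mathbb E\{\Lambda^o(s)\Delta^v(s)\}\ge0\qquad\text{for almost every }s.\tag{12}$$
Integrating (12) gives (10).

(3) Write $\Delta^a$ for $\Delta^v$ when $v^i\equiv a$. For $C\in\mathcal C^i$, apply (12) to the strategy $v^i$ equal to $a$ on $C$ and to $u^{i,o}$ off $C$. The family $\mathcal C^i$ is countable. So, outside one null set of times, $\Lambda^o(t)\Delta^a(t)$ is integrable and
$$\mathbb E\{\mathbf 1_{C_t}\Lambda^o(t)\Delta^a(t)\}\ge0\qquad\text{for all }C\in\mathcal C^i.$$
The sections $C_t$ form an algebra. By the monotone class theorem and Lemma 1, for almost every $t$ the inequality extends to all events in $\mathcal G^i_t$. This is (11).

For the last assertion, compute (11) with a regular conditional law of $(x(t),\Lambda^o(t),Q^o(t),u^o_t)$ given $\mathcal G^i_t$. The integrands are bounded by $K\Lambda^o(t)(1+|x(t)|^2+|Q^o(t)|)$, which is integrable for almost every $t$. By dominated convergence, the left side is then almost surely continuous in $a$. It therefore suffices to use a countable dense subset of $\mathbb A^i$. ∎

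**Minimum principle under the original measure.**

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

**(1)** *The same pair $(\Psi^o,Q^o)$ is the unique solution of*
$$d\Psi=-\ell^o\,dt+Q\,dW^o,\qquad\Psi(T)=\varphi(x(T))\tag{13}$$
*with $(\Psi,Q)/\rho\in L^2_{\mathbb F}(\mathbb P^o)$. In particular, $\rho^{-1}(\int\Psi^o\,dt+\int Q^o\,dW^o)$ is a square integrable semimartingale under $\mathbb P^o$.*

**(2)** *Inequality (10), and its sum over $i$, hold with $(\mathbb E,\mathcal H)$ replaced by $(\mathbb E^o,\mathbb H)$.*

**(3)** *With the same quantifiers and exceptional sets as in (11),*
$$\mathbb E^o\{\mathbb H(t,x,Q^o,u_t^{-i,o},a)\mid\mathcal G^i_t\}\ \ge\ \mathbb E^o\{\mathbb H(t,x,Q^o,u_t^o)\mid\mathcal G^i_t\}.\tag{14}$$

*Proof.* Substituting $dW=dW^o+b^o\,dt$ turns (7) into (13). Identity (9) says that $\mathbb E^o\int_0^Tq\,dW^o=0$. Taking $q=\mathbf 1_{(t,T]\times B}\,Q^o$ with $B\in\mathbb F_t$ gives
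$$\Psi^o(t)=\mathbb E^o\Big\{\int_t^T\ell^o\,ds+\varphi(x(T))\ \Big|\ \mathbb F_t\Big\}.\tag{15}$$
Therefore
$$\rho^{-1}\Big(\Psi^o(t)+\int_0^t\ell^o\,ds\Big)=\rho^{-1}\Big(\Psi^o(0)+\int_0^tQ^o\,dW^o\Big)$$
is a $\mathbb P^o$-martingale. By (5), its terminal value lies in $L^2(\mathbb P^o)$. It is thus bounded in $L^2(\mathbb P^o)$ and has integrable quadratic variation, which shows that $(\Psi^o,Q^o)/\rho\in L^2_{\mathbb F}(\mathbb P^o)$.

For two solutions in this class, $(\Psi-\Psi')/\rho$ is a square integrable martingale vanishing at $T$. Hence $\Psi=\Psi'$ and $Q=Q'$.

Parts (2) and (3) follow from Theorem 1 and Bayes' rule: for $\mathbb F_t$-measurable $X\in L^1(\mathbb P^o)$,
$$\mathbb E^oX=\mathbb E\{\Lambda^o(t)X\},\qquad \mathbb E^o\{X\mid\mathcal G^i_t\}=\frac{\mathbb E\{\Lambda^o(t)X\mid\mathcal G^i_t\}}{\mathbb E\{\Lambda^o(t)\mid\mathcal G^i_t\}}.\qquad∎$$

**Remark 1** (The Weight). In [1] the adjoint pair is asserted to be square integrable without a weight. If $\mathbb E|x_0|^4<\infty$, then $\rho=1$ and this is what we have proved. In general $\rho\ge1$, so any unweighted square integrable solution coincides with ours. The unweighted assertion is therefore recovered whenever it is true.

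It can fail under the hypotheses of [1]. Take $n=1$, $\sigma=1$, $f=\ell=0$, $\varphi(x)=x^2$, and $\mathbb Ex_0^2<\infty=\mathbb Ex_0^4$. Every strategy is optimal, and $\Psi(t)=x(t)^2+T-t$ has infinite second moment at every $t$. Note that the optimality inequalities (10), (11) and (14) carry no weight in any case.

### B. Value Processes and Sufficiency

For $u\in\mathbb U$, the value process of station $i$ is
$$V^i(t)=\mathbb E^u\Big\{\int_t^T\ell^u\,ds+\varphi(x(T))\ \Big|\ \mathcal G^i_t\Big\}.$$

**Theorem 3.** *Suppose Assumptions 1 hold, and let $u\in\mathbb U$ have adjoint pair $(\Psi,Q)$.*

**(1)** *$V^i(t)=\mathbb E^u\{\Psi(t)\mid\mathcal G^i_t\}$ almost surely, for all $i$ and $t$.*

**(2)** *The strategy $u$ is PbP optimal if and only if $\mathbb E^v\int_0^T\Delta^v\,dt\ge0$ for every $v\in\mathbb U$ that differs from $u$ in one component. In particular, it suffices that for every $i$ and almost every $(t,\omega)$, the action $u^i_t$ minimizes $a\mapsto\mathbb H(t,x(t),Q(t),u^{-i}_t,a)$ over $\mathbb A^i$.*

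**(3)** *The conditional inequalities (14) do not imply PbP optimality. This is so even under [1, Assumptions 3], and for each of the three information structures.*

*Proof.* The derivation of (15) did not use optimality, so (1) follows from the tower property. Part (2) is immediate from (8).

For (3), take $T=1$, $N=2$, $n=3$, $x_0=0$, $\sigma=I$, $\mathbb A^1=\mathbb A^2=[-1,1]$. With superscripts denoting components, let
$$f=(0,\,0,\,u^1+u^2)^*,\qquad \ell=\tfrac12|u|^2,\qquad \varphi(x)=-(x^3)^2.$$
Station $i\in\{1,2\}$ observes $x^i$, in any of the three ways listed in the Introduction.

For $u=0$ we have $\mathbb P^u=\mathbb P$, $x=W$, and
$$\Psi(t)=-(W^3(t))^2-(1-t),\qquad Q(t)=(0,\,0,\,-2W^3(t)).$$
Since $W^3$ is independent of $\mathcal G^i_t$,
$$\mathbb E\{\Delta^a(t)\mid\mathcal G^i_t\}=\mathbb E\{\tfrac12a^2-2aW^3(t)\}=\tfrac12a^2.$$
So (14) holds, strictly for $a\ne0$. However, $J(0,0)=-1$, while the constant deviation $u^1\equiv1$ gives $J(1,0)=\frac12-2=-\frac32$. ∎

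**Remark 2.** The proof of [1, Theorem 5] passes from an inequality between expected Hamiltonians to a pointwise inequality. In the example this step fails, because $\frac12a^2-2aW^3(t)$ takes both signs. Part (2) shows what is missing from (14): sufficiency involves the law of the deviating strategy, whereas (14) involves only the law of the candidate.

## IV. Conclusions and Future Work

Under Assumptions 1, the decentralized minimum principle follows from the exact identity (8) and the increment bound (6). The information structure enters only through switching between strategies and through a countable family of test events.

The argument uses the bound on $\sigma^{-1}f$ in both (6) and Lemma 2. It would be useful to find an equally short proof when $\sigma^{-1}f$ has linear growth, since the densities then need not be square integrable.

## V. Appendix

**Proof of Lemma 1.** A countable family generates a countable algebra, and taking sections commutes with set operations. It therefore suffices to find a countable family in $\mathcal P^i$ with the required sections.

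Without perfect recall, take the sets $\{(t,\omega):y^i(t,\omega)\in O\}$, where $O$ runs over a countable base of open sets. Their sections generate $\mathcal G^i_t$ for every $t$.

With perfect recall, we use the separability of $L^2(\mathbb P)$. For each rational $r\in[0,T)$, choose countably many events $B\in\mathcal G^i_r$ that generate $\mathcal G^i_r$ up to null sets, and take the sets $(r,T]\times B$. For $t>0$, their sections generate $\mathcal G^i_{t-}=\bigvee_{r<t}\mathcal G^i_r$ up to null sets.

The spaces $L^2(\mathcal G^i_t)\ominus L^2(\mathcal G^i_{t-})$, $0<t\le T$, are mutually orthogonal. By separability, at most countably many of them are nonzero. For every other $t>0$, the $\sigma$-algebras $\mathcal G^i_{t-}$ and $\mathcal G^i_t$ agree up to null sets. ∎
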